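\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Y}{\mathbf{Y}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[Intervals in Exact Optimal Subsamples]{How Many Intervals Does an Exact
Optimal Subsample for Polynomial Regression Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In polynomial regression of degree $q$, the $D$-optimal subsampling design for
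a continuously distributed covariate keeps at most $q+1$ intervals and thus
leaves at most $q$ gaps. We ask whether this is also true of the best $k$ units
of a finite data set. It is true for $q=1$ and, under a non-degeneracy
condition, for large random samples. For every $q\ge2$ it fails in general: the
number of gaps can be proportional to $k$, and finding the optimal subsample is
NP-hard. Our main result determines the price of using few intervals. For
$q\le r\le ck$, the best subsample with at most $r$ gaps has a worst-case loss
of efficiency of exact order $(k^{2q-1}r^{2q+1})^{-1/(q-1)}$. In particular, on
every data set $q+1$ intervals come within $O(k^{-2-1/(q-1)})$ of the exact
optimum, which is closer than a comparison with the approximate optimum can
guarantee.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

When a data set is too large to be analyzed in full, or when responses are
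costly, a regression model is often fitted to a selected part of the units.
\citet{wang2019} based this selection on the $D$-criterion. If the data are
replaced by a continuous distribution, the best selection is described by the
theory of bounded design measures of \citet{wynn1977}, \citet{fedorov1989} and
\citet{sahm2001}; see also \citet{pronzato2021}. For polynomial regression of
degree $q$ in one covariate, \citet{reuter2023} showed that the $D$-optimal
design keeps exactly the units in a union of at most $q+1$ intervals, two of
them unbounded. In other words, it leaves at most $q$ gaps.

In an application one has to choose $k$ out of $n$ given numbers. Work on this
exact problem has concentrated on approximation. Rounding an approximate design
typically loses efficiency of order $k^{-2}$
\citep[Chapter~12]{pukelsheim1993}. \citet{singh2020} and \citet{madan2019}
give guarantees for arbitrary data, and \citet{brown2024} give an approximation
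scheme for a fixed number of parameters. Recently \citet{yang2026} obtained
nearly optimal subdata by rounding the optimal bounded design, which also
certifies their efficiency. The exact problem is NP-hard
\citep{welch1982,cerny2012,yang2026}, but in the reductions known to us the
number of parameters grows with the input. The closest structural results
concern the classical problem on an interval with replications allowed. There,
for large $k$, exact and approximate $D$-optimal designs for polynomial
regression have the same support \citep{salaevskii1966,gaffke1987}.

In this paper we ask how much of the interval theorem of Reuter and Schwabe
remains true for exact subsamples. We have not found this question in the
literature. For $q\ge2$ we show that the exact optimum can have a number of
gaps proportional to $k$, and that computing it is NP-hard, already for
quadratic regression in one covariate. Nevertheless very little is lost by
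using few intervals. If at most $r$ gaps are allowed, where $q\le r\le ck$, the
largest possible loss of $D$-efficiency over all data sets is of exact order
\[
 \bigl(k^{2q-1}\,r^{2q+1}\bigr)^{-1/(q-1)} .
\]
For quadratic regression this is $k^{-3}r^{-5}$. The approximate optimum may
exceed the exact one by a relative amount of order $k^{-2}$, so no comparison
with it can give this rate. We work instead with relaxations built around the
unknown exact optimum.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:design} introduces
exact subsamples and contains the results on random data and on complexity.
Linear and quadratic regression are discussed in Sections~\ref{sec:linear}
and~\ref{sec:quadratic}. The main theorem is stated in
Section~\ref{sec:efficiency}, and Section~\ref{sec:remarks} closes with some
remarks. The theorems are proved in the Appendix.

\section{Model Specification}
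\label{sec:model}

The data consist of $n$ units with known covariate values $x_1<\dots<x_n$. The
response of unit $i$ is
\[
 Y_i=\f(x_i)^\top\boldsymbol\beta+\varepsilon_i ,\qquad
 \f(x)=(1,x,\dots,x^q)^\top ,
\]
where the errors are uncorrelated, centered and of equal variance. The vector
$\boldsymbol\beta$ of $p=q+1$ parameters is to be estimated by least squares
from $k$ of the units, $p\le k\le n$. Except in Theorem~\ref{th:random}, nothing
is assumed about the origin, the range or the spacing of the $x_i$.

\section{Exact Subsampling Design}
\label{sec:design}

A \emph{subsample} is a set $T\subset\{1,\dots,n\}$ of size $k$. Its
information matrix and its sensitivity function are
\[
 \M(T)=\sum_{i\in T}\f(x_i)\f(x_i)^\top ,\qquad
 \psi(x,T)=k\,\f(x)^\top\M(T)^{-1}\f(x).
\]
The latter is a polynomial of degree $2q$ with positive leading coefficient. A
subsample is \emph{$D$-optimal} if it maximizes $\det\M(T)$. A \emph{gap} of
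$T$ is a maximal set of consecutive indices outside $T$. Thus $T$ has at most
$r$ gaps if and only if it consists of all units in a union of at most $r+1$
intervals of which the outer two are unbounded.

We recall the continuous counterpart \citep[Theorem~3.1]{reuter2023}. Let the
covariate $X$ have a density $f_X$ with $\E X^{2q}<\infty$, and let
$0<\alpha<1$. Let $\xi^*$ maximize the determinant of
$\M(\xi)=\int\f\f^\top d\xi$ among the measures of mass $\alpha$ with density at
most $f_X$, and put $\psi(x,\xi^*)=\alpha\,\f(x)^\top\M(\xi^*)^{-1}\f(x)$. Then,
for some threshold $s^*$, the design $\xi^*$ is the distribution of $X$
restricted to $\{x:\psi(x,\xi^*)\ge s^*\}$. The complement of this set consists
of at most $q$ intervals.

An exact optimum need not be a level set of its sensitivity function, because
the exchange of two units also has an effect of second order. For random data
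this effect can create additional gaps only where the sensitivity function is
flat.

\begin{theorem}
\label{th:random}
Let $X_1,X_2,\dots$ be independent copies of $X$, where the support of $X$ is
an interval, and let $k/n\to\alpha$. Suppose that $\psi(x,\xi^*)-s^*$ has no
real zero of multiplicity three or more. Then, almost surely for all large $n$,
every $D$-optimal subsample of the ordered values of $X_1,\dots,X_n$ has at most
$q$ gaps.
\end{theorem}

The condition holds whenever $\xi^*$ has the full number of $q+1$ intervals,
because their $2q$ endpoints are then simple zeros. Only $O(n^{2q-1})$
subsamples have at most $q$ gaps, so in the situation of
Theorem~\ref{th:random} the exact optimum can be found by a search of
polynomial size. For arbitrary data no efficient method exists unless
$\mathrm P=\mathrm{NP}$.

\begin{theorem}
\label{th:hard}
Fix $q\ge2$. Given distinct integers $x_1,\dots,x_n$, a size $k$ and a rational
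number $v$, it is NP-complete to decide whether some subsample satisfies
$\det\M(T)\ge v$.
\end{theorem}

\section{Exact Subsampling for Linear Regression}
\label{sec:linear}

For $q=1$ an elementary convexity argument settles the question. The
determinant $k\sum_{i\in T}x_i^2-(\sum_{i\in T}x_i)^2$ is strictly convex in
each selected value. If a selected value lay between two unselected ones, then
replacing it by one of the two would increase the determinant. Hence every
$D$-optimal subsample has at most one gap, whatever the data.

\section{Exact Subsampling for Quadratic Regression}
\label{sec:quadratic}

For $q=2$ we give one example of each kind of behavior.

\begin{example}[symmetric distributions]
If $X$ is symmetric about zero, then $\psi(x,\xi^*)-s^*$ is an even quartic with
positive leading coefficient, and it takes negative values. A triple zero at
$x_0\ne0$ would force another one at $-x_0$, and a triple zero at the origin
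would make the quartic a positive multiple of $x^4$. Neither is possible. So
Theorem~\ref{th:random} applies, for every $\alpha$, to the normal, uniform and
$t$-distributions treated by \citet[Section~5]{reuter2023}.
\end{example}

\begin{example}[nine units]
\label{ex:nine}
Let $k=6$ and $L=1000$, and consider the data
\[
 -L,\ -8,\ -7,\ -4,\ 1,\ 4,\ 5,\ 8,\ L .
\]
Let $T$ consist of $\pm L$ and four central values with power sums
$s_1,\dots,s_4$. Then
\begin{align*}
 \det\M(T)=16L^6-2L^4s_1^2&+L^2\,(12s_4-6s_2^2+4s_1s_3)\\
 &+(6s_2s_4-s_2^3+2s_1s_2s_3-6s_3^2-s_1^2s_4).
\end{align*}
As $|s_j|\le4\cdot8^j$, the last two terms together have modulus below
$0.9\,L^4$. Any choice with $s_1=0$ is therefore better than any choice with
$s_1\neq0$. Reduction modulo $4$ shows that $s_1=0$ only for $-8,-4,4,8$. By
the Cauchy--Binet formula, a subsample that omits $L$ or $-L$ has determinant at
most $20\,(16\cdot1008^2)^2<10^{16}$ and cannot compete. So the unique
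$D$-optimal subsample consists of $\pm4,\pm8,\pm L$. It has three gaps.
\end{example}

Seen from a distance, the subsample in Example~\ref{ex:nine} looks like
$-1,0,0,0,0,1$. This design has the kurtosis of the normal distribution, and its
sensitivity function $\frac32+\frac92x^4$ has no quadratic term. Near zero the
effect of second order dominates, and choosing the central units becomes a
subset sum problem. Theorem~\ref{th:hard} and the lower bound below rest on
designs with the same kind of flatness in every degree.

\section{Efficiency}
\label{sec:efficiency}

We measure a subsample $T$ against a $D$-optimal subsample $S$ of the same data,
\[
 \eff(T)=\bigl(\det\M(T)/\det\M(S)\bigr)^{1/p}.
\]
The worst-case loss from allowing at most $r$ gaps is
\[
 L_q(k,r)=\sup\ \min\{1-\eff(T):\ T\text{ has at most }r\text{ gaps}\},
\]
where the supremum runs over all $n\ge k$ and all $x_1<\dots<x_n$. By
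Section~\ref{sec:linear}, $L_1(k,r)=0$ for $r\ge1$. Our main result gives the
order of $L_q$ in both variables for all other degrees.

\begin{theorem}
\label{th:main}
For every $q\ge2$ there are constants $c,C>0$ such that
\begin{itemize}
\item[(i)] $L_q(k,r)\ge c\,\bigl(k^{2q-1}r^{2q+1}\bigr)^{-1/(q-1)}$ whenever
$q\le r\le ck$,
\item[(ii)] $L_q(k,r)\le C\,\bigl(k^{2q-1}r^{2q+1}\bigr)^{-1/(q-1)}$ for all
$k\ge p$ and $r\ge q$.
\end{itemize}
Data sets with the loss in \textup{(i)} exist for every $n\ge k+2r$.
\end{theorem}

With $r=\lfloor ck\rfloor$, part~(i) shows that for large $k$ all $D$-optimal
subsamples of a data set may have more than $ck$ gaps. With $r=q$, part~(ii)
shows that the shape found by Reuter and Schwabe always reaches efficiency
$1-O(k^{-2-1/(q-1)})$. No fixed number of additional intervals improves the
exponent. In quadratic regression, for instance, three intervals guarantee a
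loss of order $k^{-3}$, and for $3<b<8$ the number of intervals needed to
guarantee a loss of $k^{-b}$ is of exact order $k^{(b-3)/5}$.

\begin{example}[comparison with the approximate optimum]
Let the data consist of $p$ values, each repeated $k$ times, where $p$ does not
divide $k$. The determinant is proportional to the product of the total weights
at the $p$ values. With fractional weights the largest product is $(k/p)^p$.
With integers it is smaller by a relative amount of order $k^{-2}$, and this
persists when the ties are separated slightly. So on these data the approximate
optimum cannot certify a loss of smaller order than $k^{-2}$ for any subsample.
\end{example}

\section{Concluding Remarks}
\label{sec:remarks}

The interval structure of the continuous optimum carries over exactly to linear
regression and to large non-degenerate random samples. On arbitrary data it
carries over up to the loss in Theorem~\ref{th:main}. The unfavorable data sets
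are specially constructed, so for applications the main message is that a
restriction to $q+1$ intervals costs very little when $k$ is large.

We have not tracked the dependence of the constants on $q$. The reduction for
Theorem~\ref{th:hard} uses numbers of exponential size and gives NP-hardness in
the weak sense only. For $r=q$, a subsample with the efficiency in
Theorem~\ref{th:main}(ii) is found by comparing $O(n^{2q-1})$ candidates. We do
not know whether nearly linear time suffices.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that depend only on $q$ and
may change from line to line. Numbered constants are fixed. We put $d=2q-1$ and
write $\|\cdot\|$ for the Frobenius norm. For symmetric $\Y$ with $\I+\Y$
positive semidefinite, passing to eigenvalues gives
\begin{align}
 \log\det(\I+\Y)&\le\tr\Y-c\min(1,\|\Y\|^2),\label{eq:ld-up}\\
 \log\det(\I+\Y)&\ge\tr\Y-\|\Y\|^2\qquad\text{if }\|\Y\|\le\tfrac12 .
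 \label{eq:ld-low}
\end{align}
We begin with two lemmas that are used repeatedly.

\begin{lemma}
\label{lem:alt}
Let $P$ be a polynomial of degree $2q$ with positive leading coefficient. If an
index set $T$ has more than $q$ gaps, then there are $a\in T$ and $b\notin T$
such that $P(x)$ increases strictly as $x$ moves from $x_a$ to $x_b$.
\end{lemma}

\begin{proof}
Choose $i_0<\dots<i_{2q}$ with $i_j\in T$ exactly for odd $j$. If the claim
fails, then $P'$ is positive somewhere in $(x_{i_0},x_{i_1})$, negative
somewhere in $(x_{i_1},x_{i_2})$, and so on, ending with a negative value in
$(x_{i_{2q-1}},x_{i_{2q}})$. It is also positive far to the right. So $P'$ has
$2q$ zeros, which is impossible.
\end{proof}

The second lemma follows from the exchange formula of \citet{fedorov1972}.
Bounds like its last assertion are standard in the analysis of local search
\citep{madan2019,brown2024}.

\begin{lemma}
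\label{lem:exchange}
Let $S$ be $D$-optimal and $k\ge2p$. Put $\uu(x)=\sqrt k\,\M(S)^{-1/2}\f(x)$ and
$\psi(x)=|\uu(x)|^2=\psi(x,S)$. For $i\in S$ and $j\notin S$,
\[
 \psi(x_j)-\psi(x_i)\le\frac{\psi(x_i)}{k}
 \min\bigl\{\psi(x_j),\,|\uu(x_j)-\uu(x_i)|^2\bigr\}
 \qquad\text{and}\qquad\psi(x_j)\le2p .
\]
\end{lemma}

\begin{proof}
Replacing $i$ by $j$ multiplies the determinant by
$1+(\psi(x_j)-\psi(x_i))/k-\Gamma/k^2$, where $\Gamma$ is the Gram determinant
of $\uu(x_i)$ and $\uu(x_j)$. This factor is at most one. Moreover $\Gamma$ is
at most $\psi(x_i)\psi(x_j)$ and at most $\psi(x_i)|\uu(x_j)-\uu(x_i)|^2$. This
proves the first inequality. The mean of $\psi$ over $S$ is $p$, so we may
choose $i$ with $\psi(x_i)\le p$ and obtain $(1-p/k)\psi(x_j)\le p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
Write $\psi^*=\psi(\cdot,\xi^*)$ and $\HH_*=\M(\xi^*)/\alpha$. Let $S_n$ be
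$D$-optimal, $\psi_n=\psi(\cdot,S_n)$ and
$\B_n=\HH_*^{-1/2}\M(S_n)\HH_*^{-1/2}/k$. All limits below hold almost surely.
By the law of large numbers,
\[
 \tr\B_n=\frac1k\sum_{i\in S_n}\psi^*(x_i)
 \le s^*+\frac1k\sum_{i=1}^n(\psi^*(X_i)-s^*)_+\longrightarrow p .
\]
The set of units with $\psi^*\ge s^*$ becomes a subsample after adding or
deleting $o(n)$ units. As $\E X^{2q}<\infty$, this changes its information
matrix by $o(n)$. Hence $\liminf\det\B_n\ge1$. The inequality of arithmetic and
geometric means now gives $\B_n\to\I$. So $\psi_n\to\psi^*$ coefficientwise, and
$\psi_n/\psi^*\to1$ uniformly on $\R$.

Suppose that $S_n$ has more than $q$ gaps along a subsequence. Take $a,b$ from
Lemma~\ref{lem:alt} with $P=\psi_n$, and let $J$ be the interval between $x_a$
and $x_b$. We have $\psi_n\le2p$ on $J$, so $J$ stays in a bounded set. By
Lemma~\ref{lem:exchange},
\[
 \int_J|\psi_n'|=\psi_n(x_b)-\psi_n(x_a)=O(|J|^2/k).
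\]
Equivalence of norms on polynomials of bounded degree gives $\psi_n'=O(|J|/k)$
and $\psi_n''=O(1/k)$ on $J$. Along a further subsequence $x_a$ converges to a
point $z$, and the first two derivatives of $\psi^*$ vanish at $z$.

Both $\psi_n(x_a)$ and $\psi_n(x_b)$ tend to $s=\psi^*(z)$. By
Lemma~\ref{lem:exchange}, $1/\psi_n(x_i)\le1/\psi_n(x_j)+1/k$ for all $i\in S_n$
and $j\notin S_n$. Taking $j=b$, and then $i=a$, we see that $\psi^*\ge s-o(1)$
at all selected values and $\psi^*\le s+o(1)$ at all others. The distribution of
$\psi^*(X)$ is continuous, so $\Prob(\psi^*(X)\ge s)=\alpha$. Its support is an
interval, so $s=s^*$. Thus $z$ is a zero of $\psi^*-s^*$ of multiplicity at
least three, contrary to the assumption.
\end{proof}

From now on $q\ge2$. The next lemma provides designs with a flat sensitivity
function. Its first assertion is an instance of the correspondence between
positive polynomials and Hankel matrices in \citet{nesterov2000}.

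\begin{lemma}
\label{lem:flat}
There are a positive definite Hankel matrix $\HH$ with algebraic entries and
upper left entry one, a number $\omega>0$ and a rational $c_0\in(0,1)$ such that
\[
 \f(x)^\top\HH^{-1}\f(x)=\omega\,(1+x^{2q})
\]
and the following holds. For every integer $K\ge1/c_0$ and every Hankel matrix
$\HH'$ with upper left entry one and $\|\HH'-\HH\|\le c_0$, there are
$y_1,\dots,y_K$, not necessarily distinct, with $|y_i|\ge c_0$ and
$\sum_i\f(y_i)\f(y_i)^\top=K\HH'$.
\end{lemma}

\begin{proof}
The positive semidefinite matrices $\G$ with $\f^\top\G\f=1+x^{2q}$ form a
compact convex set. It contains a positive definite matrix, because
$1+x^{2q}-|\f(x)|^2/p$ is nonnegative and hence a sum of squares. Let $\G$
maximize the determinant on this set. It is unique and hence has algebraic
entries. Its inverse is orthogonal to every symmetric matrix whose antidiagonal
sums vanish, so $\G^{-1}$ is a Hankel matrix. Let $\omega$ be its upper left
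entry and $\HH=\G^{-1}/\omega$.

By Gaussian quadrature, every positive definite Hankel matrix is the moment
matrix of a finitely supported measure. Apply this to $\HH$ minus a small
multiple of $\sum_{j=1}^{2q}\f(j)\f(j)^\top$. It follows that $\HH$ is the moment
matrix of a finitely supported probability measure whose atoms include
$1,\dots,2q$. The Jacobian of the moments of orders $1,\dots,2q$ with respect to
the positions of these $2q$ atoms is a scaled Vandermonde matrix. By the
implicit function theorem, small changes in the weights, in the other atoms and
in the prescribed moments can be compensated by moving these atoms slightly. We
use this once to move a possible atom away from zero. We use it again to replace
the weights by multiples of $1/K$ and $\HH$ by $\HH'$.
\end{proof}

\begin{lemma}
\label{lem:penalty}
There are $c_1,c_2\in(0,1)$ with the following property. Let $0<h\le1$, $m\ge1$
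and $m\tau^{2q}\le c_1h^2/k$. Consider data, with ties allowed, that consist of
$k-m$ outer values of modulus at least $c_0$ and any number of inner values of
modulus at most $\tau$. Suppose that the outer values, together with some
reference values $z_1,\dots,z_m$, have information matrix $k\HH$. If a subsample
$T$ omits an outer value, or if the sum of its inner values differs from
$z_1+\dots+z_m$ by at least $h/8$, then
\[
 \log\frac{\det\M(T)}{\det(k\HH)}\le-c_2\frac{h^2}{k^2}.
\]
\end{lemma}

\begin{proof}
The left side is $\log\det(\I+\Y)$ with
$\Y=\HH^{-1/2}(\M(T)-k\HH)\HH^{-1/2}/k$. By Lemma~\ref{lem:flat},
\begin{equation}
\label{eq:trace}
 \tr\Y=\frac{\omega}{k}\Bigl(\sum_{i\in T}x_i^{2q}
 -\sum_{i\text{ outer}}x_i^{2q}-\sum_{j=1}^mz_j^{2q}\Bigr).
\end{equation}
Take $c_1\le c_0^{2q}/4$. If $T$ omits $l\ge1$ outer values, the bracket is at
most $(m+l)\tau^{2q}-lc_0^{2q}\le-c_0^{2q}/2$, and \eqref{eq:ld-up} gives the
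claim. Otherwise $\tr\Y\le\omega c_1h^2/k^2$, and an entry of $\M(T)-k\HH$ has
modulus at least $h/8$, so that $\|\Y\|\ge ch/k$. For small $c_1$ the claim
follows again from \eqref{eq:ld-up}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
The problem is clearly in NP. It is NP-complete to decide whether $2m$ integers
$a_i$ can be split into two sets of $m$ elements with equal sums
\citep[Problem SP12]{garey1979}. With $t_i=2ma_i-\sum_ja_j$, the question is
whether $m$ of the $t_i$ sum to zero. Let $t=\max(1,\max_i|t_i|)$.

Fix a large $K$. By Lemma~\ref{lem:flat} there are $y_1,\dots,y_K$ of modulus at
least $c_0$ which, together with the value zero, have information matrix
$(K+1)\HH$. These conditions define a nonempty semialgebraic set over the real
algebraic numbers, so the $y_i$ can be taken algebraic. They depend only on $q$.

Let $k=m(K+1)$ and $h=\epsilon/(kt^2)$, where $\epsilon>0$ is a small rational
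constant. Take $m$ copies of each $y_i$ as outer values, $ht_1,\dots,ht_{2m}$ as
inner values, and $z_1=\dots=z_m=0$. With $\tau=ht$ we have
$\tau^4=\epsilon^2h^2/k^2$ and $m\tau^{2q}\le\epsilon^2h^2/k$.

If no $m$ of the $t_i$ sum to zero, the conclusion of Lemma~\ref{lem:penalty}
holds for every subsample. If some $m$ of them do, let $T$ consist of the
corresponding inner values and all outer values. Then $\|\Y\|\le C\tau^2$, and
$\tr\Y\ge0$ by \eqref{eq:trace}. For small $\epsilon$, \eqref{eq:ld-low} gives
\[
 \log\frac{\det\M(T)}{\det(k\HH)}\ge-C\tau^4\ge-\frac{c_2}{2}\,\frac{h^2}{k^2}.
\]
So the two cases are separated by a known margin of order $h^2/k^2$ in
$\max_T\det(\M(T)/k)$. The data are bounded by a constant, and moving each value
by at most $\eta\le1$ changes $\det(\M(T)/k)$ by at most $C\eta$. We may therefore
replace the data by distinct dyadic rationals, and choose a rational threshold,
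in polynomial time. Multiplying the data by a common denominator multiplies all
determinants by the same known factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(i)}]
Let $m=2r$ and $\tau=5rh$, and define $h>0$ by $m\tau^{2q}=c_1h^2/k$. Then
$h^{2q-2}=c/(kr^{2q+1})$. As inner values take $n-k-2r$ zeros and
\[
 \zeta_i=h\Bigl(i+\frac{(-1)^{i+1}}{8r}\Bigr),\qquad i=1,\dots,4r .
\]
The reference values are the $\zeta_i$ with even $i$. The matrix
\[
 \HH'=\frac1{k-2r}\Bigl(k\HH-\sum_{i\text{ even}}\f(\zeta_i)\f(\zeta_i)^\top\Bigr)
\]
is within $Cr/k$ of $\HH$. If $q\le r\le ck$ with small $c$, then
Lemma~\ref{lem:flat} provides $k-2r$ outer values which, together with the
reference values, form a subsample $T_0$ with $\M(T_0)=k\HH$.

Within the sequence $\zeta_1,\dots,\zeta_{4r}$ the subsample $T_0$ has $2r$ gaps.
Let $T$ have at most $r$ gaps within this sequence, and let $j$ be the number of
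$\zeta_i$ on which $T$ and $T_0$ disagree. Changing one unit changes the number
of gaps by at most one, so $r\le j\le4r$. The difference between the sums of the
inner values of $T$ and $T_0$ lies in $h(\mathbb Z+j/(8r))$, so its modulus is at
least $h/8$. By Lemma~\ref{lem:penalty},
$\det\M(T)\le\exp(-c_2h^2/k^2)\det\M(T_0)$.

Finally, separate the ties so slightly that these finitely many inequalities
remain true with $c_2/2$ in place of $c_2$. A subsample with at most $r$ gaps has
at most $r$ gaps within any subsequence. Its loss is therefore at least
$ch^2/k^2$, which is of the stated order.
\end{proof}

The upper bound needs some preparation. We may assume that $k$ exceeds any given
constant. Indeed, for bounded $k$ the assertion is trivial if $r\le k$, and no
subsample has more than $k+1$ gaps. Fix a $D$-optimal $S$, let $\uu$ and $\psi$
be as in Lemma~\ref{lem:exchange}, and put
\[
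 \delta=k^{-1/(2q-2)},\qquad\kappa=\frac{2q-2}{2q+1}.
\]
The words \emph{selected} and \emph{unselected} will refer to $S$. For weights
$w\in[0,1]^n$ with sum $k$ let
\[
 \A(w)=\frac1k\sum_iw_i\uu(x_i)\uu(x_i)^\top,\qquad
 \Phi(w)=\log\det\A(w),\qquad \psi_w=\uu^\top\A(w)^{-1}\uu .
\]
We identify a subsample $T$ with its indicator $1_T$. Then $\A(S)=\I$,
$\Phi(T)\le0$ and $1-\eff(T)\le-\Phi(T)/p$. Also
$\partial\Phi/\partial w_i=\psi_w(x_i)/k$.

A component of $\{x:\psi(x)\le4p\}$ that contains an unselected value is called
an \emph{active interval}. There are at most $q$ of them, and they cover all
unselected values. \emph{Within an active interval, all lengths and derivatives
are taken after rescaling that interval to length one.} This is what makes our
estimates uniform in the data. By Markov's inequality for polynomials,
$|\uu'|\le C$ there. Put
\[
 \Y(x,y)=\bigl(\uu(y)\uu(y)^\top-\uu(x)\uu(x)^\top\bigr)/k .
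\]
For points in the same active interval, and $i\in S$, $j\notin S$, we obtain
\begin{equation}
\label{eq:lip}
 \|\Y(x,y)\|\le C|x-y|/k,\qquad \psi(x_j)-\psi(x_i)\le C|x_j-x_i|^2/k .
\end{equation}

We use the Remez inequality \citep[Section~5.1]{borwein1995} in the following
form. If $Q\ne0$ is a polynomial of degree at most $d$, $J$ is a compact interval
and $\theta>0$, then $\{x\in J:|Q(x)|\le\theta^d\max_J|Q|\}$ has measure at most
$4\theta|J|$. This set consists of at most $d$ intervals.

Suppose that $\|\A(w)^{-1}-\I\|\le1/8$. Then $|\psi_w-\psi|\le\psi/8$ on $\R$. On
an active interval, $\psi$ equals $4p$ at the endpoints and is at most $2p$
somewhere. Hence $\max|\psi_w'|\ge\frac78\cdot4p-\frac98\cdot2p\ge1$, and within
each active interval
\begin{equation}
\label{eq:sublevel}
 \{|\psi_w'|\le\theta^d\}\text{ consists of at most $d$ intervals of total
 length at most }4\theta .
\end{equation}
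For a subinterval $J$ of an active interval, the choice $w=1_S$ and
$\theta=|J|/8$ gives
\begin{equation}
\label{eq:variation}
 \int_J|\psi'|\ge c|J|^{2q}.
\end{equation}

The next lemma says that a relaxation which can be rounded accurately cannot
move far from the exact optimum.

\begin{lemma}
\label{lem:round}
Let $w$ maximize $\Phi$ on a compact convex set of weights that contains $1_S$.
Suppose that a random subsample $T$ satisfies $\E\A(T)=\A(w)$ and, surely,
$\|\A(T)-\A(w)\|\le\eta\le1/(2p)$. Then some realization of $T$ has
$\Phi(T)\ge-C\eta^2$, and
\[
 \|\A(w)^{-1}-\I\|\le C\eta,\qquad
 \sum_i\bigl(w_i-1_S(i)\bigr)\psi_w(x_i)\le Ck\eta^2 .
\]
\end{lemma}

\begin{proof}
The last sum equals $kg$, where $g=p-\tr\A(w)^{-1}$. The derivative of $\Phi$ at
$w$ in the direction of $1_S$ is $-g$, so $g\ge0$. Thus the eigenvalues $\mu_j$
of $\A(w)^{-1}$ are at most $p$. The matrix
$\A(w)^{-1/2}(\A(T)-\A(w))\A(w)^{-1/2}$ has mean zero and norm at most $p\eta$.
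By \eqref{eq:ld-low},
\[
 0\ge\E\Phi(T)\ge\Phi(w)-p^2\eta^2\ge-p^2\eta^2 .
\]
This proves the first claim and shows that $\Phi(w)\le p^2\eta^2$. The other two
claims follow from
\[
 \Phi(w)=g+\sum_j(\mu_j-1-\log\mu_j)\ge g+\frac1{2p^2}\sum_j(\mu_j-1)^2 .\qedhere
\]
\end{proof}

In each application below $\eta\le C/k$, so that \eqref{eq:sublevel} is available
for large $k$.

Two of our relaxations are defined by restricting the movement of weight. Call
$[x_j,x_{j+1}]$ an \emph{edge}, and let $F_j=\sum_{i\le j}(1_S(i)-w_i)$ be the
flow across it from left to right. On each edge we permit both directions, one
direction or none. Weights are \emph{feasible} if $F_j>0$ occurs only where the
direction to the right is permitted, and $F_j<0$ only where the direction to the
left is permitted. The feasible weights form a polytope that contains $1_S$. A
\emph{link} of $w$ is an interval $[x_a,x_b]$ such that $w_a$ and $w_b$ are
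fractional, no weight between them is fractional, and $F_a\notin\mathbb Z$. The
edges with non-integer flow are exactly the edges in links.

\begin{lemma}
\label{lem:flow}
Let $w$ maximize $\Phi$ over the feasible weights.
\begin{itemize}
\item[(i)] If $w_a>0$, $w_b<1$ and the direction from $x_a$ to $x_b$ is permitted
on all edges between them, then $\psi_w(x_b)\le\psi_w(x_a)$.
\item[(ii)] Suppose that every link lies in an active interval and has length at
most $\rho$. Then there is a random subsample $T$ with $\E1_T=w$ and
$\|\A(T)-\A(w)\|\le C\rho/k$. It contains every unit with $w_i=1$ and no unit
with $w_i=0$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), moving a little weight from $a$ to $b$ is feasible, so it cannot increase
$\Phi$. Along a link the flow is nowhere zero, so a little weight can be moved
between its endpoints in either direction. Hence $\psi_w$ has equal values at the
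two endpoints. By Rolle's theorem there are at most $d$ links.

For (ii) we use systematic sampling \citep{madow1949}. Let $W_j=\sum_{i\le j}w_i$,
let $U$ be uniform on $[0,1)$, and put
$1_T(i)=\lfloor W_i+U\rfloor-\lfloor W_{i-1}+U\rfloor$. Then $|T|=k$ and
$\E1_T=w$, and integer weights are unchanged. The error
$e_j=\lfloor W_j+U\rfloor-W_j$ has modulus below one. It is constant on the edges
of a link and zero on all other edges. Summation by parts gives
$\A(T)-\A(w)=-\sum e_a\Y(x_a,x_b)$, where the sum runs over the links
$[x_a,x_b]$. Now apply \eqref{eq:lip}.
\end{proof}

We can now treat the case $r=q$.

\begin{lemma}
\label{lem:qgaps}
Some subsample $T$ with at most $q$ gaps satisfies $\Phi(T)\ge-C\delta^2/k^2$.
\end{lemma}

\begin{proof}
Let $\rho=\Lambda\delta$, where $\Lambda\ge1$ will be fixed below. Until then,
constants do not depend on $\Lambda$. On an edge contained in an active interval,
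permit the direction to the right if $\psi'\ge-\rho^d$ throughout the edge, and
the direction to the left if $\psi'\le\rho^d$ throughout the edge. On other edges
permit nothing. Let $w$ maximize $\Phi$ over the feasible weights.

A \emph{run} is a maximal union $J$ of consecutive edges on which the flow has
the same strict sign. It lies in one active interval. The unit $i$ at which the
flow starts loses weight, and the unit $j$ at which it ends gains weight. So
$i\in S$ and $j\notin S$. By \eqref{eq:variation}, the choice of directions and
\eqref{eq:lip},
\[
 c|J|^{2q}\le\int_J|\psi'|\le\psi(x_j)-\psi(x_i)+2\rho^d|J|
 \le C|J|^2/k+2\rho^d|J| .
\]
Since $1/k\le\rho^{2q-2}$, it follows that $|J|\le C\rho$.

Every link is covered by runs. Where two runs of opposite direction meet, we have
$|\psi'|\le\rho^d$. So a link either lies in one run, or lies within distance
$C\rho$ of the set $\{|\psi'|\le\rho^d\}$. By \eqref{eq:sublevel} for $1_S$, its
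length is at most $C\rho$ in both cases. Lemmas~\ref{lem:flow}
and~\ref{lem:round} yield a subsample $T$ with $\Phi(T)\ge-C\rho^2/k^2$, and also
$\|\A(w)^{-1}-\I\|\le C\rho/k$. On the active intervals, therefore,
\[
 |\psi_w'-\psi'|\le C_1\rho/k=C_1\Lambda^{-(2q-2)}\rho^d .
\]
Fix $\Lambda$ so that the right side is at most $\rho^d$.

Suppose that $T$ has more than $q$ gaps. By Lemma~\ref{lem:alt}, $\psi_w$
increases strictly from some $x_a$ with $a\in T$ to some $x_b$ with $b\notin T$.
Then $w_a>0$ and $w_b<1$. Either $b\notin S$, or $w_b\ne1_S(b)$ and $x_b$ belongs
to a run. In both cases $x_b$ lies in an active interval, and
$\psi(x_b)\le2p+C\rho\le3p$ for large $k$. Between $x_a$ and $x_b$ we thus have
\[
 \psi\le\tfrac87\psi_w\le\tfrac87\psi_w(x_b)\le\tfrac97\psi(x_b)<4p .
\]
So the whole segment lies in that active interval. As $|\psi_w'-\psi'|\le\rho^d$,
the direction from $x_a$ to $x_b$ is permitted on all its edges. This contradicts
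Lemma~\ref{lem:flow}(i).
\end{proof}

For larger $r$ we need to know that the gaps of $S$, however many there are,
begin and end in few places. A \emph{boundary value} is an unselected $x_j$ with
$j-1\in S$ or $j+1\in S$. Fix an active interval, and let $N(\lambda)$ be the
largest number of boundary values in it with mutual distances at least $\lambda$.

\begin{lemma}
\label{lem:count}
$N(\lambda)\le C(\delta/\lambda)^\kappa$ for $0<\lambda\le\delta$.
\end{lemma}

\begin{proof}
The idea is that many boundary values allow many simultaneous exchanges. Long
exchanges produce a gain, and short ones correct the rounding error.

For any $\lambda>0$, take $N(\lambda)$ boundary values as in the definition.
Split them, in increasing order, into $\lfloor N(\lambda)/9\rfloor$ sets
$b_1<\dots<b_9$ and a remainder. The disjoint intervals $[b_1,b_9]$ are called
\emph{frames}. For $j=2,5,8$ the value $b_j$ has a selected neighbor
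$a_j\in(b_{j-1},b_{j+1})$. A \emph{swap} $e=(a\to b)$ replaces a selected value
$a$ by an unselected value $b$. We write $\Y_e=\Y(a,b)$ and
$\Delta_eP=P(b)-P(a)$. The two \emph{short swaps} of a frame are $a_2\to b_8$ and
$a_8\to b_2$. They have opposite directions and length at least $\lambda$. The
values $a_5$ and $b_5$ are kept in reserve.

\emph{Step 1: reduction to short frames.}
If $\psi$ is monotone on a frame, it increases along one of the short swaps. By
\eqref{eq:lip} and \eqref{eq:variation}, this swap has length at most
$C_2\delta$. For $\lambda=2C_2\delta$ every frame therefore contains a zero of
$\psi'$. Hence $N(2C_2\delta)\le9d+8$, and so $N(\delta)\le C$.

Let $R=18^3$ and $\lambda\le\delta$, and let $m$ be the number of frames of length
at most $R\lambda$. The left endpoints of the other frames are more than
$R\lambda$ apart, so $N(\lambda)\le8+9N(R\lambda)+9m$. We shall prove
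\begin{equation}
\label{eq:m}
 m\le C(\delta/\lambda)^\kappa .
\end{equation}
Since $\kappa>1/3$, the numbers $n_j=R^{-j\kappa}N(R^{-j}\delta)$ then satisfy
$n_j\le n_{j-1}/2+C$. So they are bounded, and the lemma follows because $N$ is
monotone. From now on we discard the frames longer than $R\lambda$.

\emph{Step 2: groups.}
For a nonempty family $\mathcal F$ of frames, let $\ell(\mathcal F)$ be the length
of its convex hull. Choose a family that maximizes
$|\mathcal F|^3/\ell(\mathcal F)$, remove it, and repeat with the remaining
frames. This partitions the frames into \emph{groups}. Consider a group of $\nu$
frames with hull $V$ of length $\ell$. Then $\ell\ge\nu\lambda$, and every
subfamily $\mathcal F$ of the group satisfies
\begin{equation}
\label{eq:spread}
 |\mathcal F|\le\nu\,(\ell(\mathcal F)/\ell)^{1/3}.
\end{equation}
Define $\gamma$ by $d(5\gamma)^{1/3}=1/16$. Call the group \emph{large} if
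$\nu\ge R/\gamma$. The frames of a large group have length at most $\gamma\ell$.

Let the group be large, let $P$ be a non-constant polynomial of degree at most
$2q$, and put $s=\max_V|P'|$. By the Remez inequality, the set
$\{x\in V:|P'(x)|\le(\gamma/4)^ds\}$ consists of at most $d$ intervals of length
at most $\gamma\ell$. Call a frame of the group \emph{flat} if its distance from
this set is at most $\gamma\ell$. The flat frames are covered by $d$ intervals of
length $5\gamma\ell$, each frame lying in one of them. By \eqref{eq:spread} there
are at most $\nu/16$ flat frames. On the $\gamma\ell$-neighborhood in $V$ of any
other frame, $P$ is monotone and $|P'|\ge cs$. Summing over the short swaps of
the group, we get
\begin{equation}
\label{eq:short}
 \sum_{e\text{ short}}(\Delta_eP)_+\ge c_3\,\nu\lambda s .
\end{equation}
Let $\mathcal Z=\{\sum t_e\Y_e:0\le t_e\le1\}$, with the sum again over the short
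swaps of the group. For a symmetric matrix $\B$ and $P=\uu^\top\B\uu$ we have
$\tr(\B\Y(x,y))=(P(y)-P(x))/k$. So \eqref{eq:short} is a lower bound for the
support function of the compact convex set $\mathcal Z$. With
$c_4=\min(\gamma,c_3/(2p^2))$, the separation theorem gives
\begin{equation}
\label{eq:absorb}
 \Y(x,y)\in\frac1{2p^2}\,\mathcal Z\qquad
 \text{for }x,y\in V\text{ with }|x-y|\le c_4\nu\lambda .
\end{equation}

\emph{Step 3: long swaps.}
For a large group put $j=\lfloor c_4\nu^2\lambda/(8\ell)\rfloor\le\nu/8$. If
$j\le1$, the group gets no further swaps. If $j\ge2$, form
$\lfloor\nu/(2j)\rfloor$ batches of $2j$ consecutive frames of the group. In each
batch pair the $i$th frame with the $(i+j)$th, for $i\le j$. This gives at least
$\nu/4$ pairs, and the lengths of their hulls sum to at most $j\ell$. So at least
$\nu/8$ pairs have a hull of length at most $8j\ell/\nu\le c_4\nu\lambda$. For
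each of these pairs introduce two \emph{long swaps}, from $a_5$ in either frame to
$b_5$ in the other. They satisfy \eqref{eq:absorb}, have opposite directions, and
have length at least $(j-1)\lambda\ge c\nu^2\lambda^2/\ell$. This construction
does not depend on $P$.

For any $P$ as in Step~2, at least $\nu/16$ of these pairs contain no flat frame.
Their hulls have length at most $\gamma\ell$, so $P$ is monotone with $|P'|\ge cs$
on them. Summing over all swaps of the group, we get
\begin{equation}
\label{eq:gain}
 \sum_e(\Delta_eP)_+\ge c\,\nu^3\lambda^2s/\ell .
\end{equation}
If $j\le1$, then $\nu^2\lambda/\ell\le C$, and \eqref{eq:gain} follows from
\eqref{eq:short}.

\emph{Step 4: the optimality of $S$.}
Consider the short swaps of all $m$ frames and the long swaps of all large
groups. No two of them share a unit. Let $w$ maximize $\Phi$ among the weights
obtained from $1_S$ by moving an amount $t_e$ along each swap, where
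$0\le t_e\le1/2$ for short swaps and $0\le t_e\le1$ for long ones. Thus
$\A(w)=\I+\sum t_e\Y_e$.

Any combination of the $\Y_e$ with coefficients in $[0,1]$ can be rewritten, with
the same swaps, so that at most $p^2$ coefficients are fractional: take a vertex
of the polytope of its representations. Do this for the long swaps of each large
group. By \eqref{eq:absorb}, the fractional terms of that group sum to an element
of $\mathcal Z/2$. They can therefore be replaced by adding at most $1/2$ to the
coefficients of its short swaps. Now all long swaps have coefficient $0$ or $1$,
and all short swaps have coefficients in $[0,1]$. Rewrite the sum over all short
swaps so that at most $p^2$ coefficients are fractional, and round these at random
without bias. The result is a random subsample $T$ with $\E\A(T)=\A(w)$ and, by
\eqref{eq:lip}, $\|\A(T)-\A(w)\|\le C\lambda/k$.

By Lemma~\ref{lem:round}, \eqref{eq:sublevel} holds for $w$, and the original
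coefficients satisfy $\sum t_e\Delta_e\psi_w\le C\lambda^2/k$. As $w$ is a
maximizer, $t_e$ is at its upper limit if $\Delta_e\psi_w>0$, and is zero if
$\Delta_e\psi_w<0$. Hence, summing over all swaps,
\begin{equation}
\label{eq:budget}
 \sum_e(\Delta_e\psi_w)_+\le C\lambda^2/k .
\end{equation}

\emph{Step 5: counting.}
For a frame $J$ let $\sigma(J)=\min_J|\psi_w'|$. Applying \eqref{eq:budget} to its
short swaps gives $\sigma(J)\le C\lambda/k$. We claim that every nonempty family
$\mathcal F$ of frames with $\sigma(J)\ge\sigma>0$ satisfies
\begin{equation}
\label{eq:family}
 |\mathcal F|^3\le C\,\ell(\mathcal F)/(k\sigma).
\end{equation}
Consider the first group that contains a frame of $\mathcal F$. All of
$\mathcal F$ was available when this group was chosen, so
$|\mathcal F|^3/\ell(\mathcal F)\le\nu^3/\ell$. If the group is large, then
\eqref{eq:gain} with $P=\psi_w$ and \eqref{eq:budget} give
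$\nu^3/\ell\le C/(k\sigma)$. Otherwise $\nu^3/\ell\le C/\lambda\le C/(k\sigma)$.
This proves \eqref{eq:family}.

A frame with $\theta^d<\sigma(J)\le2\theta^d$ meets the set
$\{|\psi_w'|\le2\theta^d\}$. By \eqref{eq:sublevel}, this set consists of at most
$d$ intervals of length at most $8\theta$. At most two frames meet such an
interval without lying in it. By \eqref{eq:family}, the number of these frames is
at most
\[
 2d+C(k\theta^{2q-2})^{-1/3}=2d+C(\delta/\theta)^{(2q-2)/3}.
\]
If there is such a frame at all, then $\theta^d\le C\lambda/k\le C\delta^d$, so the
term $2d$ can be absorbed in the second term. Summing a geometric series, we find
that at most $C(\delta/\theta)^{(2q-2)/3}$ frames have $\sigma(J)>\theta^d$. By
\eqref{eq:sublevel}, at most $2d+4\theta/\lambda$ frames have
$\sigma(J)\le\theta^d$. For $\theta=\lambda(\delta/\lambda)^\kappa$ both
$\theta/\lambda$ and $(\delta/\theta)^{(2q-2)/3}$ equal $(\delta/\lambda)^\kappa$.
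This proves \eqref{eq:m}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(ii)}]
Let $0<h\le\delta$. Partition each active interval into disjoint \emph{cells} of
length between $h/2$ and $h$. Permit both directions on the edges contained in a
cell, and nothing on other edges. Let $w$ maximize $\Phi$ over the feasible
weights. Every link lies in a cell, so Lemmas~\ref{lem:flow} and~\ref{lem:round}
give a subsample $T$ with $\Phi(T)\ge-Ch^2/k^2$.

Mark the cells that contain a boundary value. By Lemma~\ref{lem:count}, at most
$C(\delta/h)^\kappa$ cells are marked. In an unmarked cell the units are all
selected or all unselected, and their total weight is fixed. So $T$ agrees with
$S$ there, as it does outside the active intervals. Within a marked cell,
Lemma~\ref{lem:flow}(i) gives $\psi_w(x_b)\le\psi_w(x_a)$ for all $a\in T$ and
$b\notin T$. By Lemma~\ref{lem:alt}, applied to the units of the cell, at most $q$
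gaps of $T$ meet it.

Every gap of $T$ contains a unit $b$ adjacent to a unit $a\in T$. One of the two
lies in a marked cell, since otherwise $x_b$ would be a boundary value outside the
marked cells. At most two gaps are adjacent to the units of a given cell without
meeting it. So each marked cell accounts for at most $q+2$ gaps, and $T$ has at
most $C_3(\delta/h)^\kappa$ gaps.

If $r\ge C_3$, choose $h=\delta\,(C_3/r)^{1/\kappa}$. Then $T$ has at most $r$ gaps
and
\[
 1-\eff(T)\le C\,\frac{\delta^2}{k^2}\,r^{-2/\kappa}
 =C\,\bigl(k^{2q-1}r^{2q+1}\bigr)^{-1/(q-1)} .
\]
If $q\le r<C_3$, the same bound follows from Lemma~\ref{lem:qgaps}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Borwein and Erd\'elyi(1995)]{borwein1995}
P.~Borwein and T.~Erd\'elyi.
\emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[Brown et~al.(2024)]{brown2024}
A.~Brown, A.~Laddha and M.~Singh.
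Maximizing the minimum eigenvalue in constant dimension. arXiv:2401.14317, 2024.

\bibitem[\v{C}ern\'y and Hlad\'ik(2012)]{cerny2012}
M.~\v{C}ern\'y and M.~Hlad\'ik.
Two complexity results on $c$-optimality in experimental design.
\emph{Computational Optimization and Applications}, 51:1397--1408, 2012.

\bibitem[Fedorov(1972)]{fedorov1972}
V.~V. Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.

\bibitem[Fedorov(1989)]{fedorov1989}
V.~V. Fedorov.
Optimal design with bounded density: optimization algorithms of the exchange type.
\emph{Journal of Statistical Planning and Inference}, 22:1--13, 1989.

\bibitem[Gaffke(1987)]{gaffke1987}
N.~Gaffke.
On $D$-optimality of exact linear regression designs with minimum support.
\emph{Journal of Statistical Planning and Inference}, 15:189--204, 1987.

\bibitem[Garey and Johnson(1979)]{garey1979}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

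\bibitem[Madan et~al.(2019)]{madan2019}
V.~Madan, M.~Singh, U.~Tantipongpipat and W.~Xie.
Combinatorial algorithms for optimal design.
In \emph{Conference on Learning Theory}, 2019.

\bibitem[Madow(1949)]{madow1949}
W.~G. Madow. On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics}, 20:333--354, 1949.

\bibitem[Nesterov(2000)]{nesterov2000}
Y.~Nesterov. Squared functional systems and optimization problems.
In \emph{High Performance Optimization}, pages 405--440. Kluwer, 2000.

\bibitem[Pronzato and Wang(2021)]{pronzato2021}
L.~Pronzato and H.~Wang.
Sequential online subsampling for thinning experimental designs.
\emph{Journal of Statistical Planning and Inference}, 212:169--193, 2021.

\bibitem[Pukelsheim(1993)]{pukelsheim1993}
F.~Pukelsheim. \emph{Optimal Design of Experiments}. Wiley, 1993.

\bibitem[Reuter and Schwabe(2023)]{reuter2023}
T.~Reuter and R.~Schwabe.
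Optimal subsampling design for polynomial regression in one covariate.
arXiv:2301.03295, 2023.

\bibitem[Sahm and Schwabe(2001)]{sahm2001}
M.~Sahm and R.~Schwabe. A note on optimal bounded designs.
In \emph{Optimum Design 2000}, pages 131--140. Kluwer, 2001.

\bibitem[Salaevskii(1966)]{salaevskii1966}
O.~V. Salaevskii.
The problem of the distribution of observations in polynomial regression.
\emph{Proceedings of the Steklov Institute of Mathematics}, 79:146--166, 1966.

\bibitem[Singh and Xie(2020)]{singh2020}
M.~Singh and W.~Xie. Approximation algorithms for $D$-optimal design.
\emph{Mathematics of Operations Research}, 45:1512--1534, 2020.

\bibitem[Wang et~al.(2019)]{wang2019}
H.~Wang, M.~Yang and J.~Stufken.
Information-based optimal subdata selection for big data linear regression.
\emph{Journal of the American Statistical Association}, 114:393--405, 2019.

\bibitem[Welch(1982)]{welch1982}
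W.~J. Welch.
Algorithmic complexity: three NP-hard problems in computational statistics.
\emph{Journal of Statistical Computation and Simulation}, 15:17--25, 1982.

\bibitem[Wynn(1977)]{wynn1977}
H.~P. Wynn. Optimum designs for finite populations sampling.
In \emph{Statistical Decision Theory and Related Topics II}, pages 471--478.
Academic Press, 1977.

\bibitem[Yang et~al.(2026)]{yang2026}
M.~Yang, W.~Zheng, J.~Stufken, M.-C. Chang, T.~Tian and X.~Wang.
Nearly optimal subdata selection. arXiv:2604.23930, 2026.

\end{thebibliography}

\end{document}
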